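\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\def\N{\mathcal{N}}
\def\E{\mathcal{E}}
\def\A{\mathcal{A}}
\def\I{\mathcal{I}}
\def\one{{\bf 1}}
\def\Ex{{\mathbf E}}
\def\Pr{{\mathbf P}}

\begin{document}
\title{The Fastest Scaled Agreement Algorithm on a Fixed Graph, up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast the nodes of a given network can compute an average when each node keeps one number and updates it with fixed nonnegative weights. The network is any fixed, strongly connected directed graph on $n$ nodes. Following Olshevsky and Tsitsiklis, we require every node to have weight at least $1/(Cn)$ in the limit, for a constant $C>1$. We do not require reversibility. We show that the best achievable convergence time is $\Delta^2$, up to factors polylogarithmic in $n$. Here $\Delta$ is the diameter of the graph when moving between any two nodes of a simple cycle of length $\ell$ costs $\sqrt{\ell}$. The lower bound follows from a Gaussian estimate for round trips that holds for every irreducible finite Markov chain. If the links are bidirectional, weights within a polylogarithmic factor of optimal can be found in expected polynomial time. For general directed graphs, it is NP-hard to approximate the optimum within a factor of $n^{1-\delta}$, for any fixed $\delta>0$.
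\end{abstract}

\section{Introduction}

In the distributed \emph{averaging} problem, each node of a network starts with a number, and all nodes are to learn the average of these numbers by talking to their neighbors. The problem is a basic step in sensor fusion, distributed optimization, and the coordination of autonomous agents. Its simplest solution is the agreement algorithm \cite{DeG74,TBA86}, in which every node repeatedly replaces its value by a weighted average of its own value and those of its neighbors. When the network is fixed and known, a designer can choose the weights. The natural question is how fast the best choice is.

Olshevsky and Tsitsiklis \cite{OT09} answered this question for the worst graph. They observed that any agreement algorithm with positive limiting weights computes the average once the initial values are suitably scaled. The scaling is harmless if every node has weight at least $1/(Cn)$ in the limit, where $n$ is the number of nodes and $C$ is a constant. Under this condition, they proved that the line graph requires time of order $n^2/C$, even if negative weights are allowed. They also gave weights with convergence time $O(n^2\log n)$ on every connected graph with bidirectional links.\footnote{Throughout, $\log$ is the base-2 logarithm and $\ln$ is the natural one. The constants hidden by $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ may depend on $C$ when $C$ is held fixed, but never on the graph.}

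For an individual graph, most of what is known concerns weights that define a \emph{reversible} Markov chain. Optimal symmetric weights can be found by semidefinite programming \cite{XB04,BDX04}. The work closest to ours is that of Olesker-Taylor and Zanetti \cite{OZ24}. They show that an undirected graph of diameter $D$ carries a reversible chain with a nearly uniform stationary distribution and mixing time $O(D^2\log n)$. By the Carne--Varopoulos bound \cite{C85,V85}, no such chain is faster by more than logarithmic factors. Faster algorithms are known when the nodes keep several numbers, by lifting the chain \cite{DHN00,CLP99,JSS10} or by adding momentum \cite{O17}. Pseudo-lifted chains even reach time $O(D)$ \cite{JSS10}.

In this paper, we keep one number per node and drop reversibility. The design problem is then nonconvex, and the diameter no longer determines its answer. For example, the line and the ring have diameters of the same order, but their optimal convergence times are $\Theta(n^2)$ and $\Theta(n)$. For nonnegative, time-invariant weights and any constant $C>1$, we determine the optimum on \emph{every} strongly connected directed graph, up to polylogarithmic factors. It is the square of the diameter in a metric built from the simple cycles of the graph. Informally, information can circulate at full speed around a simple cycle, but it can only diffuse from one cycle to the next.

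The rest of the paper is organized as follows. Section \ref{s:2} reviews the scaled agreement algorithm and defines its convergence time. Section \ref{s:3} introduces the cycle metric, states the main result, and gives examples.

Section \ref{s:4} contains the lower bound. It rests on an inequality of independent interest: for every irreducible finite Markov chain, the product of the $t$-step transition probabilities from $u$ to $v$ and from $v$ to $u$ is at most $4\exp(-d^2/4t)$, where $d$ is the cycle distance between $u$ and $v$. Mathieu \cite{M06} extended the Carne--Varopoulos bound to chains whose stationary flow decomposes into cycles of bounded length. Our inequality needs no assumption on the flow.

Section \ref{s:5} constructs weights that match the lower bound up to polylogarithmic factors. Section \ref{s:6} gives an $O(n)$ bound, with no logarithms, for two-connected graphs with bidirectional links. Section \ref{s:7} shows that the design problem can be solved approximately in randomized polynomial time for bidirectional links, and is hard to approximate in general. Section \ref{s:8} concludes.

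\section{The scaled agreement algorithm}\label{s:2}

Let $G=(\N,\E)$ be a strongly connected directed graph with $n\geq2$ nodes, which contains every self-arc $(i,i)$. An arc $(i,j)$ means that node $i$ can read the value of node $j$. We call $G$ \emph{symmetric} if $(i,j)\in\E$ implies $(j,i)\in\E$.

A \emph{stochastic matrix on $G$} is a nonnegative matrix $A$ with unit row sums and with $a_{ij}=0$ for $(i,j)\notin\E$. The agreement algorithm is the iteration $x(t+1)=Ax(t)$. Suppose that $A^t$ converges to $\one\pi^T$ for a positive vector $\pi$. If node $i$ starts the iteration from its input divided by $n\pi_i$, then all values converge to the exact average of the inputs. This is the \emph{scaled agreement algorithm} of \cite{OT09}.

For $C\geq1$, let $\A(G,C)$ be the set of stochastic matrices on $G$ for which $A^t\to\one\pi^T$ and
\begin{equation}\label{eq:C}
n\pi_i\geq \frac1C,\qquad\forall\ i.
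\end{equation}
All of these matrices are irreducible. Condition (\ref{eq:C}) says that no input is magnified by more than a factor of $C$. When $C$ is close to 1, it also forces $\pi$ to be close to uniform in total variation.

The \emph{convergence time} $T(A,\epsilon)$ is the smallest $\tau$ such that
$$\|A^tx-(\pi^Tx)\one\|_\infty\leq\epsilon\,\|x-(\pi^Tx)\one\|_\infty,\qquad\forall\ t\geq\tau,\ \forall\ x.$$
We write $T(A)=T(A,1/2)$. Since $\pi^TA=\pi^T$, we have $T(A,\epsilon)\leq\lceil\log(1/\epsilon)\rceil\,T(A)$. Our object of study is
$$T^*(G,C)=\min_{A\in\A(G,C)}T(A).$$

We will often view $A$ as the transition matrix of a Markov chain. We write $\Pr_x$ and $\Ex_x$ for the chain started at node $x$, and $\tau_v$ for the first time $t\geq0$ at which the chain is at $v$.

\section{The cycle metric and the main result}\label{s:3}

By a \emph{cycle} we mean a simple directed cycle of $G$ with at least two nodes. In particular, a bidirectional link is a cycle of length 2. The length of a cycle $\gamma$ is denoted by $|\gamma|$.

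A \emph{chain of cycles} from $u$ to $v$ is a sequence $\gamma_1,\ldots,\gamma_k$ of cycles such that $u\in\gamma_1$, $v\in\gamma_k$, and consecutive cycles have a node in common. We set $d(u,u)=0$ and, for $u\neq v$,
$$d(u,v)=\min\sum_{i=1}^k\sqrt{|\gamma_i|},$$
where the minimum is over all chains from $u$ to $v$. Every arc between distinct nodes lies on a cycle, so $d$ is a finite metric. We call $\Delta=\max_{u,v}d(u,v)$ the \emph{cycle diameter} of $G$.

\begin{theorem}\label{th:main}
Let $G$ be a strongly connected directed graph with $n\geq2$ nodes and all self-arcs.\\
(a) For every $C\geq1$,
$$T^*(G,C)\geq\frac{\Delta^2}{12\ln^2(4Cn)}.$$
(b) For every $C>1$, there is a constant $c$, depending only on $C$, such that
$$T^*(G,C)\leq c\,\Delta^2\log^7n.$$
\end{theorem}

Let $D$ be the ordinary diameter. We always have $D\leq\Delta^2$, and for symmetric graphs we also have $\Delta^2\leq2D^2$. Here are some symmetric examples.

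\noindent{\em Trees:} All cycles have length 2, so $\Delta^2=2D^2$. Reversible chains are nearly optimal.

\noindent{\em Two-connected graphs:} Any two nodes lie on a common cycle, so $\Delta^2\leq n$.

\noindent{\em Square grids:} Any two nodes lie on the boundary of a rectangle, so $\Delta^2=\Theta(\sqrt n)=\Theta(D)$. One number per node therefore suffices to average in time $D$, up to logarithmic factors. Reversible chains need time $D^2$, up to such factors.

\noindent{\em Rings in a row:} Join $k$ rings of even length $\ell\geq4$ at antipodal nodes. Then $\Delta^2=\Theta(k^2\ell)$ and $D=\Theta(k\ell)$, so every power of $D$ between the first and the second occurs.

The theorem also shows that the value of $C$ matters little. Relaxing $C$ from $1.01$ to any fixed power of $n$ gains at most a polylogarithmic factor. For nonnegative weights on the line, part (a) replaces the bound $n^2/C$ of \cite{OT09} by $n^2/\ln^2(4Cn)$, which is stronger when $C$ is large.

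\section{A lower bound}\label{s:4}

Our argument uses the classical decomposition of a closed walk into a simple cycle and the loops erased along it \cite{L99,V86}. We compare the effects of two perturbations on this decomposition: discounting time, and deleting a distant node. A related square-root phenomenon appears in the correlation decay bound of Harvey, Srivastava, and Vondr\'ak \cite{HSV18} for the independence polynomial, which suggested the approach.

\subsection{An elementary inequality}

\begin{lemma}\label{l:elem}
Let $b>0$, $\sigma\geq0$, $\delta\geq0$, and $z=2\delta^2+b\cosh^2\sigma$. Then,
$$e^z-1\geq(e^b-1)\cosh^2(\sigma+\delta).$$
\end{lemma}
\begin{proof}
The function $(e^y-1)/(ye^{y/2})=\sinh(y/2)/(y/2)$ is increasing for $y>0$, and $z\geq b$. Hence,
$$\ln\frac{e^z-1}{e^b-1}\geq\ln\frac zb+\frac{z-b}2.$$
Let $\kappa=\tanh\sigma$. Using $\ln y\geq1-1/y$, we get $\ln(z/b)\geq\ln\cosh^2\sigma+2\delta^2/z$. Furthermore, $b=(z-2\delta^2)(1-\kappa^2)$, so that $(z-b)/2=z\kappa^2/2+\delta^2(1-\kappa^2)$. Since $2\delta^2/z+z\kappa^2/2\geq2\delta\kappa$, we obtain
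$$\ln\frac{e^z-1}{e^b-1}\geq\ln\cosh^2\sigma+2\delta\kappa+\delta^2(1-\kappa^2).$$
The right-hand side is the second-order Taylor polynomial of $2\ln\cosh(\sigma+\delta)$ in $\delta$. It is an upper bound on that function, because the second derivative of $\ln\cosh$ is decreasing on $[0,\infty)$.
\end{proof}

\subsection{Round trips of an arbitrary Markov chain}

\begin{theorem}\label{th:gauss}
Let $A$ be an irreducible stochastic matrix on $G$, let $u\neq v$, and let $d=d(u,v)$. For every $\theta>0$,
\begin{equation}\label{eq:laplace}
\Ex_u[e^{-\theta\tau_v}]\cdot\Ex_v[e^{-\theta\tau_u}]\leq\frac1{\cosh^2\big(d\sqrt{\theta/2}\big)}.
\end{equation}
In particular, $\Ex_u[\tau_v]+\Ex_v[\tau_u]\geq d^2/2$, and for every $t\geq1$,
\begin{equation}\label{eq:gauss}
[A^t]_{uv}\,[A^t]_{vu}\leq4\exp\Big(-\frac{d^2}{4t}\Big).
\end{equation}
\end{theorem}
\begin{proof}
Let $B_1=A$ and $B_2=e^{-\theta}A$, and let $B_3$ be obtained from $B_2$ by setting row and column $v$ to zero. The $B_k$-weight of a walk is the product of the entries of $B_k$ along it.

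For $x\in S\subseteq\N$, let $e_k(x,S)$ be the total $B_k$-weight of the \emph{excursions} from $x$ in $S$. These are the closed walks of positive length that stay in $S$ and visit $x$ only at their two ends. Then $g_k(x,S)=1/(1-e_k(x,S))$ is the total weight of all closed walks at $x$ in $S$, including the empty one. We have $e_1\geq e_2\geq e_3$. By irreducibility, $e_1(x,S)<1$ if $S\neq\N$, and $e_1(x,\N)=1$.

Consider an excursion from $y_0=x$, other than the self-arc. Let $y_1$ be its second node, let $y_2$ be the node that follows the last visit to $y_1$, and so on, until we are back at $x$. This yields a cycle $\gamma=(y_0,\ldots,y_{\ell-1})$ and, for each $i\geq1$, an arbitrary closed walk at $y_i$ in $S_i=S\setminus\{y_0,\ldots,y_{i-1}\}$. The excursion can be recovered from these. Therefore,
\begin{equation}\label{eq:erase}
e_k(x,S)=[B_k]_{xx}+\sum_\gamma W_k(\gamma),\qquad W_k(\gamma)=B_k(\gamma)\prod_{i=1}^{\ell-1}g_k(y_i,S_i),
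\end{equation}
where the sum is over the cycles through $x$ in $S$, and $B_k(\gamma)$ is the weight of $\gamma$.

Let $s(x)=d(x,v)\sqrt{\theta/2}$. We claim that whenever $x\in S$ and $x\neq v$,
\begin{equation}\label{eq:claim}
e_1(x,S)-e_2(x,S)\geq\big(e_2(x,S)-e_3(x,S)\big)\sinh^2s(x).
\end{equation}
We first note a consequence. If $S\neq\N$, then, omitting the arguments,
$$\ln\frac{g_1}{g_2}\geq\frac{e_1-e_2}{1-e_2},\qquad\ln\frac{g_2}{g_3}\leq\frac{e_2-e_3}{1-e_2},$$
so that (\ref{eq:claim}) implies
\begin{equation}\label{eq:logs}
\ln\frac{g_1(x,S)}{g_2(x,S)}\geq\sinh^2s(x)\cdot\ln\frac{g_2(x,S)}{g_3(x,S)}.
\end{equation}

We prove (\ref{eq:claim}) by induction on $|S|$, checking it for each term of (\ref{eq:erase}) separately. For the self-arc the right-hand side is zero, which also settles the case $|S|=1$. Fix a cycle $\gamma$ of length $\ell$ and positive $A$-weight, write $W_k=W_k(\gamma)$, and let $\delta=\sqrt{\theta\ell/2}$.

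Suppose that $v\in\gamma$. Then $W_3=0$, $s(x)\leq\delta$, and $W_1\geq e^{2\delta^2}W_2$. The required inequality follows from $e^{2\delta^2}\geq\cosh^2\delta$.

Suppose next that $v\notin\gamma$, and let $\sigma=\min_{i\geq1}s(y_i)$. The definition of $d$ gives $s(x)\leq\sigma+\delta$. Let $a=\ln(W_1/W_2)$ and $b=\ln(W_2/W_3)$. Each $S_i$ is a proper subset of $S$, so (\ref{eq:logs}) holds for $(y_i,S_i)$. Summing over $i$, we get
$$a\geq2\delta^2+b\sinh^2\sigma.$$
If $b=0$, there is nothing to prove. Otherwise, Lemma \ref{l:elem} gives $e^{a+b}-1\geq(e^b-1)\cosh^2s(x)$. This can be rearranged as
$$e^a-1\geq(1-e^{-b})\sinh^2s(x).$$
Multiplying by $W_2$ yields $W_1-W_2\geq(W_2-W_3)\sinh^2s(x)$, and completes the induction.

We now apply (\ref{eq:claim}) to $(u,\N)$, where $e_1=1$. We obtain
$$\frac{g_3}{g_2}=\frac{1-e_2}{1-e_3}\geq\tanh^2s(u).$$
The difference $g_2-g_3$ is the $B_2$-weight of the closed walks at $u$ that visit $v$. By cutting such a walk at its first visit to $v$, and at its next visit to $u$, we see that
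$$g_2-g_3=\Ex_u[e^{-\theta\tau_v}]\cdot\Ex_v[e^{-\theta\tau_u}]\cdot g_2.$$
This proves (\ref{eq:laplace}). The bound on the expected round trip follows from Jensen's inequality, by letting $\theta\to0$. Finally, $[A^t]_{uv}\leq e^{\theta t}\Ex_u[e^{-\theta\tau_v}]$, so the left-hand side of (\ref{eq:gauss}) is at most $4\exp(2\theta t-d\sqrt{2\theta})$. We take $\theta=d^2/(8t^2)$.
\end{proof}

\medskip
\noindent{\bf Remark:} The bound on the expected round trip cannot be improved by more than a factor of 2. The round trip takes exactly $d^2$ steps for the rotation of a directed ring. It takes $d^2$ steps on average for the simple random walk between the two ends of a line.

\subsection{Proof of Theorem \ref{th:main}(a)}

Let $A\in\A(G,C)$, and let $t=\lceil\log(2Cn)\rceil\,T(A)$. We apply the definition of the convergence time to the $v$th unit vector. This gives $|[A^t]_{uv}-\pi_v|\leq1/(2Cn)$, and hence $[A^t]_{uv}\geq1/(2Cn)$, for all $u$ and $v$. For a pair with $d(u,v)=\Delta$, Eq.\ (\ref{eq:gauss}) then yields
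$$t\geq\frac{\Delta^2}{8\ln(4Cn)}.$$
The result follows because $\lceil\log(2Cn)\rceil\leq\frac32\ln(4Cn)$.

\section{A nearly optimal choice of weights}\label{s:5}

We fix a node $r$, called the \emph{root}. For each other node $v$, we construct a circulation that connects $v$ to the root. The sum of these circulations defines a Markov chain that reaches the root quickly. We then use self-arcs to bring the stationary distribution close to uniform and to remove periodic behavior. Building a fast chain from paths through a root is also the starting point of \cite{JSS10,OZ24}. The difficulty here is that a node cannot remember which path it is serving, so that overlapping paths interfere.

\subsection{Necklaces}

To keep all quantities rational, we work with $\omega(\gamma)=\lceil\sqrt{|\gamma|}\,\rceil$. Let $\Lambda$ be three times the maximum, over $v\neq r$, of the least value of $\sum_i\omega(\gamma_i)$ over the chains from $r$ to $v$. Then $\Lambda\leq6\Delta$. A \emph{junction} of a directed graph is a node whose in-degree or out-degree exceeds one.

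\begin{lemma}\label{l:neck}
For every $v\neq r$, there is a chain of cycles $\gamma_1,\ldots,\gamma_k$ from $r$ to $v$, with $\sum_i\omega(\gamma_i)\leq\Lambda$, such that each $\gamma_i$ contains at most 8 junctions of the graph $H_v=\gamma_1\cup\cdots\cup\gamma_k$.
\end{lemma}
\begin{proof}
Start with a chain that minimizes $\sum_i\omega(\gamma_i)$. By minimality, nonconsecutive cycles are disjoint, and $v$ lies only on $\gamma_k$. If $k$ is even, let $\gamma_{k+1}$ stand for the single node $v$, with length zero.

We keep the cycles with odd indices. For even $i$, the cycle $\gamma_i$ meets the disjoint sets $\gamma_{i-1}$ and $\gamma_{i+1}$. It therefore contains a path from the first to the second, and a path from the second to the first, whose interiors are disjoint from each other and from both sets. We join these two \emph{connecting paths} by a path in $\gamma_{i+1}$ and a path in $\gamma_{i-1}$, either of which may be trivial. The result is a cycle of length at most $|\gamma_{i-1}|+|\gamma_i|+|\gamma_{i+1}|$, and it replaces $\gamma_i$.

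These replacements multiply $\sum_i\omega(\gamma_i)$ by at most 3. The interior of a connecting path meets no odd cycle and no other connecting path. Hence the only possible junctions are endpoints of connecting paths, and each odd cycle has at most 4 of them. Each new even cycle meets at most two odd cycles.
\end{proof}

We call $H_v$, together with its list of cycles, the \emph{necklace} of $v$.

\subsection{Combining the necklaces}

Fix an ordering $v_1,\ldots,v_{n-1}$ of the nodes other than $r$. Let $V_0=\{r\}$, and let $V_j$ be the union of $V_{j-1}$ and the nodes of $H_{v_j}$. The \emph{level} of a node $x$ is the least $j$ with $x\in V_j$.

Let $x$ have level $j\geq1$, and let $\gamma_1,\ldots,\gamma_k$ be the cycles of $H_{v_j}$. We call a node \emph{old} if it belongs to $V_{j-1}$, and a cycle \emph{intact} if it contains no old node. The cycle $\gamma_1$ contains $r$, so it is not intact. We associate the following objects with $x$. Every choice is made by a fixed rule that depends only on $x$, $v_j$, and the set $V_{j-1}$.
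\begin{itemize}
\item[(i)] Choose $i$ with $x\in\gamma_i$, and let $l\leq i$ be the largest index for which $\gamma_l$ is not intact. Let $y=x$ if $l=i$. Otherwise, let $y$ be a common node of $\gamma_l$ and $\gamma_{l+1}$. In either case, $y$ is not old.
\item[(ii)] The \emph{ear} of $x$ is the part of $\gamma_l$ from the last old node before $y$, denoted by $p^-(x)$, to the first old node after $y$, denoted by $p^+(x)$. These two nodes may coincide.
\item[(iii)] The \emph{entry walk} of $x$ follows the ear from $p^-(x)$ to $y$, and then a simple path from $y$ to $x$ in $\gamma_{l+1}\cup\cdots\cup\gamma_i$. The \emph{exit walk} follows a simple path from $x$ to $y$ in the same union, and then the ear to $p^+(x)$. The simple paths are trivial if $l=i$.
\item[(iv)] The set $\I(x)$ consists of $\gamma_{l+1},\ldots,\gamma_i$, together with all intact cycles of $H_{v_j}$ that contain $x$.
\end{itemize}
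Both walks lie in $H_{v_j}$ and have at most $\sum_i|\gamma_i|\leq\Lambda^2$ arcs. All of their nodes have level $j$, except for the endpoints $p^-(x)$ and $p^+(x)$, which have smaller levels.

Starting at a node $v\neq r$ and iterating $p^-$, we eventually reach $r$. The corresponding entry walks form a walk from $r$ to $v$, which we call the \emph{outward route} of $v$. In the same way, by iterating $p^+$ we obtain a sequence of exit walks, the \emph{inward route} from $v$ to $r$. The next lemma is an instance of backwards analysis \cite{S93}.

\begin{lemma}\label{l:order}
Let $K=\lceil2\log n\rceil+2$. If the ordering is uniformly random, then with probability at least $1/2$, every route consists of at most $K$ entry or exit walks.
\end{lemma}
\begin{proof}
Fix $v$, and let $x_{n-1}=v$. For $j=n-1,\ldots,1$, let $x_{j-1}=p^-(x_j)$ if $x_j$ has level $j$, and $x_{j-1}=x_j$ otherwise. Then $x_j\in V_j$, and the number $Y$ of walks in the outward route is the number of indices $j\geq1$ for which $x_j$ has level $j$.

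The node $x_j$ is determined by $v_{j+1},\ldots,v_{n-1}$. Given these, $v_j$ is uniform among the $j$ remaining nodes. For $x_j$ to have level $j$, the node $v_j$ must be the only one of them whose necklace contains $x_j$. This has conditional probability at most $1/j$. Therefore,
$$\Ex[2^Y]\leq\prod_{j=1}^{n-1}\Big(1+\frac1j\Big)=n,$$
and $\Pr(Y>K)\leq1/(4n)$. The same argument applies to inward routes, and there are fewer than $2n$ routes in all.
\end{proof}

We fix an ordering with this property. For $v\neq r$, we define a circulation $f_v$ as follows. We send one unit of flow along the outward route of $v$ and back along its inward route. In addition, for each walk in these routes, say the entry or exit walk of $x$, we send $\Lambda/\omega(\gamma)$ units around every cycle $\gamma\in\I(x)$.

Let $S_v$ be the set of arcs on which $f_v$ is positive. These arcs form a connected graph that contains $r$ and $v$, and $f_v\geq1$ on $S_v$. The cycles of one set $\I(x)$ contribute at most $\sum_\gamma|\gamma|\Lambda/\omega(\gamma)\leq\Lambda^2$ to the total flow, so
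\begin{equation}\label{eq:M}
\sum_ef_v(e)\leq M:=4K\Lambda^2=O(\Delta^2\log n).
\end{equation}
We define
$$F=\sum_{v\neq r}f_v,\qquad F(x)=\sum_yF(x,y),\qquad P(x,y)=\frac{F(x,y)}{F(x)}.$$
Every $F(x)$ is positive, and $F(r)=n-1$. For an arc $e=(x,y)$, let $\lambda(e)=1-P(x,y)$ if $x\neq r$, and $\lambda(e)=1$ if $x=r$. This quantity bounds the chance that the chain $P$ is diverted from $e$. The next lemma controls the total diversion.

\begin{lemma}\label{l:R}
Let $R=36K(2+\ln n)$. For every $v\neq r$,
$$\sum_{e\in S_v}\frac{\lambda(e)}{f_v(e)}\leq R,\qquad\sum_{(x,y)\in S_v}\frac1{F(x)}\leq R.$$
\end{lemma}
\begin{proof}
For $z\neq r$, let $o(z)$ be the number of outward routes that contain the entry walk of $z$. The route of $z$ is one of them, so $o(z)\geq1$.

Suppose that $z$ has level $j$ and is not a junction of $H_{v_j}$, and let $e$ be the unique arc of $H_{v_j}$ that leaves $z$. Flow can leave $z$ on another arc only at the start of an entry walk of a higher level. In its outward route, such a walk is preceded by the entry walk of $z$. Hence,
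\begin{equation}\label{eq:o}
\max\Big\{\lambda(e),\frac1{F(z)}\Big\}\leq\frac{o(z)}{F(z)}.
\end{equation}

Define a \emph{run} to be a maximal sequence $z_1,\ldots,z_q$ of consecutive nodes on a cycle of $H_{v_j}$, none of which is old or a junction. The entry walk of $z_i$ starts at an old node, so it passes through $z_1,\ldots,z_i$. An outward route contains at most one entry walk of level $j$. It follows that the integer $O_i=o(z_i)+\cdots+o(z_q)$ satisfies $O_i\leq n$ and $O_i\leq F(z_i)$. With $O_{q+1}=0$, we obtain
$$\sum_{i=1}^q\frac{o(z_i)}{F(z_i)}\leq\sum_{i=1}^q\frac{O_i-O_{i+1}}{O_i}\leq1+\ln n.$$
An ear or an intact cycle contains at most 9 runs, and at most 9 arcs that leave an old node or a junction. By (\ref{eq:o}), the sum of $\lambda(e)$ over its arcs is at most $R_0=9(2+\ln n)$, and so is the sum of $1/F(x)$ over its arcs $(x,y)$.

Now consider the entry or exit walk of some $x$ in a route of $v$. Since $f_v\geq1$ on $S_v$, the ear of $x$ contributes at most $R_0$ to each sum in the lemma. A cycle $\gamma\in\I(x)$ has $f_v\geq\Lambda/\omega(\gamma)$ on its arcs, so it contributes at most $R_0\,\omega(\gamma)/\Lambda$ to the first sum. Every node $z$ of $\gamma$ has the same level as $x$, and $\gamma\in\I(z)$. Thus $F\geq|\gamma|\Lambda/\omega(\gamma)$ on $\gamma$, and $\gamma$ contributes at most $\omega(\gamma)/\Lambda$ to the second sum. The values $\omega(\gamma)/\Lambda$ in one necklace add up to at most 1. Each of the at most $2K$ walks therefore accounts for at most $2R_0$.
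\end{proof}

\subsection{The matrix and its hitting times}

The set $\A(G,C)$ grows with $C$, so we may assume that $1<C\leq2$. Let $\mu=2M/(C-1)$, and define
$$w(x)=F(x)+\mu\quad(x\neq r),\qquad w(r)=F(r)+\mu+(n-1)M.$$
Our matrix $A$ is given by
\begin{equation}\label{eq:A}
a_{xy}=\frac{F(x,y)}{w(x)}\quad(y\neq x),\qquad a_{xx}=1-\frac{F(x)}{w(x)}.
\end{equation}
It is irreducible and aperiodic. Since $F$ is a circulation, $\pi$ is proportional to $w$. By (\ref{eq:M}),
\begin{equation}\label{eq:mass}
\sum_xw(x)\leq n(2M+\mu)=Cn\mu.
\end{equation}
Since $w(x)\geq\mu$ for all $x$, we conclude that $A\in\A(G,C)$.

The next proof adapts the method of canonical paths \cite{DS91}. The new feature is that an arc is charged only for the chance of being diverted from it.

\begin{lemma}\label{l:hit}
For the matrix (\ref{eq:A}), we have $\max_x\Ex_x[\tau_r]=O(M\log^3n)$.
\end{lemma}
\begin{proof}
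For functions on $\N$ that vanish at $r$, let $\langle h,q\rangle=\sum_xw(x)h(x)q(x)$, and let $\|\cdot\|$ be the corresponding norm. Fix such a function $h$. Let $q(x)=h(x)-(Ah)(x)$ for $x\neq r$, and $q(r)=0$. With $W=M+\mu$, we first show that
\begin{equation}\label{eq:res}
\|h\|\leq17RW\|q\|.
\end{equation}

For $e=(x,y)$, write $\nabla h(e)=h(x)-h(y)$. Define
$$g(x)=\frac{w(x)q(x)}{F(x)},\qquad V(x)=\sum_zP(x,z)(h(x)-h(z))^2.$$
For $x\neq r$ we have $g(x)=\sum_zP(x,z)(h(x)-h(z))$, so that
$$\nabla h(e)=g(x)+\lambda(e)\nabla h(e)-\sum_{z\neq y}P(x,z)(h(x)-h(z)).$$
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:arc}
|\nabla h(e)|\leq|g(x)|+\sqrt{\lambda(e)}\,\Big(|\nabla h(e)|+\sqrt{V(x)}\Big).
\end{equation}
This also holds for $x=r$, where $\lambda(e)=1$.

Let $m_v$ be the maximum of $|h|$ over the nodes of $S_v$. Since $S_v$ is connected and contains $r$, we have $m_v\leq\sum_{e\in S_v}|\nabla h(e)|$. By (\ref{eq:M}) and Lemma \ref{l:R}, the sum of $w(x)/F(x)$ over the arcs $(x,y)\in S_v$ with $x\neq r$ is at most $M+\mu R\leq RW$. We sum (\ref{eq:arc}) over $S_v$ and apply the Cauchy--Schwarz inequality to each of its two terms. Using $f_v\geq1$ and Lemma \ref{l:R}, we get
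$$m_v^2\leq2RW\sum_{(x,y)}f_v(x,y)\frac{w(x)q(x)^2}{F(x)}+4R\sum_{e=(x,y)}f_v(e)\big(\nabla h(e)^2+V(x)\big).$$
Because $F$ is a circulation and $h(r)=0$,
$$\sum_xF(x)V(x)=\sum_eF(e)\nabla h(e)^2=2\sum_xF(x)h(x)g(x)=2\langle h,q\rangle.$$
Summing over $v$ therefore gives $\sum_vm_v^2\leq2RW\|q\|^2+16R\langle h,q\rangle$. On the other hand,
$$\|h\|^2=\sum_{v\neq r}\Big(\sum_{(x,y)}f_v(x,y)h(x)^2+\mu h(v)^2\Big)\leq W\sum_{v\neq r}m_v^2.$$
Thus $\|h\|^2\leq2RW^2\|q\|^2+16RW\|h\|\,\|q\|$, which implies (\ref{eq:res}).

Let $\overline A$ be the restriction of $A$ to $\N\setminus\{r\}$, and let $U=(I-\overline A)^{-1}$. By (\ref{eq:res}), the norm of $U$ is at most $17RW$. For $x\neq r$ and $k\geq1$,
$$(U^k\one)(x)=\sum_{t\geq0}\binom{t+k-1}{k-1}\Pr_x(\tau_r>t)=\Ex_x\binom{\tau_r+k-1}{k}\geq\Big(\frac{\Ex_x[\tau_r]}k\Big)^k.$$
By (\ref{eq:mass}), we also have $\mu\,(U^k\one)(x)^2\leq\|U^k\one\|^2\leq(17RW)^{2k}Cn\mu$. Taking $k=\lceil\ln(Cn)\rceil$ yields $\Ex_x[\tau_r]\leq34kRW$. Finally, $R=O(\log^2n)$ and $W=O(M)$.
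\end{proof}

\subsection{From hitting times to the convergence time}

A chain that circulates can reach the root quickly and still converge slowly, because it remembers its phase. Long random pauses at the root erase this memory.

\begin{lemma}\label{l:mix}
Let $A$ be an irreducible stochastic matrix with $p=1-a_{rr}\leq1/2$, and let $t^*=\max_x\Ex_x[\tau_r]$. Then, with an absolute constant,
$$T(A)=O\Big(t^*+\frac{1+(pt^*)^2}{p\,\pi_r}\Big).$$
\end{lemma}
\begin{proof}
Let $k$ be the smallest positive even integer with $\sqrt k\geq32pt^*$. After reaching $r$, the chain alternates between pauses at $r$ and excursions away from it. Let $S$ be the time at which the $k$th excursion ends. Then $S=\tau_r+Y+Y'$, where $Y$ is the total length of $k$ pauses, $Y'$ is the total length of $k$ excursions, and the three terms are independent. The mean return time to $r$ is $1/\pi_r$, so a pause and an excursion together have mean length $1/(p\pi_r)$. Thus $\Ex_x[S]\leq t^*+k/(p\pi_r)$.

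A pause is geometric, and its characteristic function $\phi$ satisfies
$$|\phi(s)|^{-2}=1+\frac{4(1-p)\sin^2(s/2)}{p^2}\geq1+\frac{s^2}{5p^2}$$
on the period centered at zero. Hence $|\phi(s)|^k\leq(1+ks^2/(10p^2))^{-1}$ there, and Fourier inversion gives $\max_i\Pr(Y=i)\leq2p/\sqrt k$. The variable $Y$ is negative binomial and thus unimodal. Shifting it by $j$ therefore changes its law by at most $2|j|p/\sqrt k$ in total variation. It follows that the laws of $S$ for any two starting nodes differ by at most $4pt^*/\sqrt k\leq1/8$.

Let $t\geq8(t^*+k/(p\pi_r))$, so that $\Pr_x(S>t)\leq1/8$ for all $x$. The chain is at $r$ at the stopping time $S$. By the strong Markov property, any two rows of $A^t$ differ by at most $1/4$ in total variation. Since $\pi^T$ is a convex combination of these rows, every vector $z$ satisfies
$$\|A^tz-(\pi^Tz)\one\|_\infty\leq\frac14\big(\max_iz_i-\min_iz_i\big)\leq\frac12\|z-(\pi^Tz)\one\|_\infty.$$
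This proves the lemma.
\end{proof}

\medskip
\noindent{\em Proof of Theorem \ref{th:main}(b).} For the matrix (\ref{eq:A}), we have $p=(n-1)/w(r)\leq1/M\leq1/2$. By (\ref{eq:mass}), $1/(p\pi_r)=\sum_xw(x)/(n-1)=O(M)$. Lemmas \ref{l:hit} and \ref{l:mix} give $T(A)=O(M\log^6n)$, which is $O(\Delta^2\log^7n)$ by (\ref{eq:M}).

\section{Convergence time for two-connected graphs}\label{s:6}

Theorem \ref{th:main} shows that symmetric graphs without cut nodes admit nearly linear convergence times. For these graphs, a different circulation removes the logarithms.

\begin{theorem}\label{th:two}
Fix $C>1$. If $G$ is symmetric and two-connected, then $T^*(G,C)=O(n)$.
\end{theorem}
\begin{proof}
We may assume that $n\geq1/(C-1)$, since Theorem \ref{th:main} covers the finitely many smaller graphs. Let $r$ and $s$ be adjacent nodes. By the theorem of Lempel, Even, and Cederbaum \cite{LEC67}, the nodes can be ordered so that $r$ is first, $s$ is last, and every other node has both an earlier and a later neighbor. Hence every node lies on an increasing path from $r$ to $s$.

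Given a probability distribution on these paths, let $\varphi_x$ be the probability that the path contains $x$. We choose the distribution that maximizes $\sum_x\ln\varphi_x$. Moving a small amount of probability to any increasing path $Q$ from $r$ to $s$ cannot increase this sum. Therefore,
\begin{equation}\label{eq:barrier}
\sum_{x\in Q}\frac1{\varphi_x}\leq n.
\end{equation}

Let $F$ be the expected flow of the random path, closed by the arc $(s,r)$. This is a circulation with $F(x)=\varphi_x\leq1$. We define $A$ by (\ref{eq:A}), now with $w(x)=1$ for $x\neq r$, and $w(r)=1+(C-1)n$. Then $\sum_xw(x)=Cn$, so $A\in\A(G,C)$.

From any $x\neq r$, the chain follows an increasing path to $s$ and then moves to $r$. It spends $1/\varphi_y$ steps, on average, at each node $y$ on the way. By (\ref{eq:barrier}), $t^*\leq n$. Lemma \ref{l:mix} applies with $p=1/w(r)$ and $1/(p\pi_r)=Cn$, and gives the result.
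\end{proof}

The bound is tight for the ring, because no algorithm can converge before the information available to two antipodal nodes overlaps. The assumption $C>1$ is essential: on the ring, every doubly stochastic matrix needs $\Omega(n^2)$ steps \cite{G11}.

\section{The complexity of choosing the weights}\label{s:7}

Theorem \ref{th:main} reduces a nonconvex design problem to a question about cycles. The difficulty of that question depends on whether the links are bidirectional.

\begin{theorem}\label{th:complexity}
Fix a rational $C>1$.\\
(a) Given a connected symmetric graph $G$, a randomized algorithm finds, in expected polynomial time, a matrix $A\in\A(G,C)$ with $T(A)=O(\log^9n)\cdot T^*(G,C)$.\\
(b) For every fixed $\delta>0$, it is NP-hard to approximate $T^*(G,C)$ within a factor of $n^{1-\delta}$ on strongly connected directed graphs.
\end{theorem}
\begin{proof}
(a) The shortest cycle through two adjacent nodes has length 2. For two nonadjacent nodes, the shortest cycle through both, if there is one, is a pair of internally disjoint paths of least total length. Such a pair can be found in polynomial time \cite{S74}. Given these cycles, one shortest path computation with the costs $\omega(\gamma)$ provides the chains needed in Lemma \ref{l:neck}. We draw random orderings until the conclusion of Lemma \ref{l:order} holds, which takes at most two draws on average. The rest of the construction is explicit. The guarantee follows from the two parts of Theorem \ref{th:main}.

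(b) Given a directed graph $H$ with $h$ nodes, including four distinct nodes $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ \cite{FHW80}. We may assume that $t_1$ is reachable from $s_1$. We add all self-arcs, and the arcs $(x,s_1)$ and $(t_1,x)$ for every $x$. This makes $H$ strongly connected and does not change the answer.

Let $k=h^q$, where $q=\max\{2,\lceil4/\delta\rceil\}$. Let $G$ consist of $k$ copies of $H$, with an arc from $t_1$ in copy $i$ to $s_1$ in copy $i+1$, and an arc from $t_2$ in copy $i+1$ to $s_2$ in copy $i$, for each $i<k$. Then $n=kh$.

Suppose that the two paths exist. Their copies, closed by the arc $(t_1,s_2)$ in the last copy and the arc $(t_2,s_1)$ in the first, form one cycle that meets every copy. Two nodes of the same copy are at cycle distance at most $h^{3/2}$. Hence $\Delta\leq\sqrt n+2h^{3/2}\leq3\sqrt n$, and $T^*(G,C)=O(n\log^7n)$.

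Suppose that the paths do not exist. A cycle that meets copies $i-1$ and $i+1$ must cross copy $i$ once in each direction, which would provide the two paths. So every cycle lies within two consecutive copies, and $\Delta\geq k-1$. Thus $T^*(G,C)=\Omega(n^{2-\delta/2}/\log^2n)$. For large $h$, the two bounds differ by more than a factor of $n^{1-\delta}$.
\end{proof}

\section{Concluding remarks}\label{s:8}

We have determined, up to polylogarithmic factors, the best convergence time of the scaled agreement algorithm with nonnegative weights on every fixed, strongly connected graph. The answer depends only on the cycle diameter. The quadratic time of the line reflects the fact that it can be crossed only through many short cycles. When any two nodes lie on a common cycle of length $O(D)$, one number per node is nearly as good as any amount of memory.

We have not tried to optimize the powers of the logarithms, and it would be interesting to know how many are needed. Our lower bound concerns the time to reach a fixed accuracy, and makes no claim about the asymptotic rate of convergence.

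The lower bound applies to doubly stochastic matrices, but the construction does not, and the ring shows that a different parameter governs that case. Both bounds concern nonnegative, time-invariant weights, chosen by a designer who knows the graph. Negative weights and changing topologies are outside their scope.

\end{document}
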